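# A Rayleigh Quotient Proof of the Sample Complexity Bounds for Non-Markovian Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller for a system with memory is usually designed from an estimated model, so it matters how the estimation error affects the optimal cost. Zhang et al. (2025a) answer this question for the *linear quadratic regulator* (LQR) of *fractional-order linear time-invariant* (FOLTI) systems. Their main theorem consists of two sample complexity bounds, each derived by its own perturbation analysis of a matrix inverse. This paper gives a short proof that needs neither analysis. The contributions are: (i) a proof of the least-squares bound by a single comparison of two Rayleigh quotients, (ii) a proof that the Lagrange multiplier bound is a consequence of the least-squares bound, which also removes an invalid step from the original argument, and (iii) a slightly stronger statement, in which each factor of the form $1+x$ becomes $\max\{1,x\}$.

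## 1. Introduction

In a fractional-order system, the next state depends on the whole past trajectory. Over a finite horizon, one can still stack the states and solve the LQR problem as one quadratic minimization. Zhang et al. (2025a) obtain two formulas for the optimal control, one by least squares and one by Lagrange multipliers. Their main guarantee, Theorem 3.3, treats an input matrix $B$ estimated from noisy data. For each formula, it bounds the expected gap between the optimal cost $J$ of the true system and the optimal cost $\hat J$ of the estimated system.

The original proof is the only one we know (see Appendix A for related work). For the least-squares formula, it splits a matrix difference into three terms and estimates them separately, using a resolvent identity for the last. For the multiplier formula, it repeats this procedure and also needs a bound on a nonsymmetric inverse. That second argument ends with the identity $\|(I-L_u)^{-1}\|_2=1$, which is false in general (Appendix B.7).

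Two observations replace these estimates. First, the cost saved by controlling optimally is the maximum of a Rayleigh quotient, so two models can be compared by testing both on one vector. Second, the two formulas give the same control, and the constant in the second bound is never smaller than the constant in the first.

This paper therefore contributes the following: (i) a deterministic cost perturbation inequality, valid for errors of any size and proved by one subtraction; (ii) a deduction of both sample complexity bounds from that inequality; (iii) constants at least as good as the original ones, under no additional hypothesis. The proof uses no result of Zhang et al. (2025a).

## 2. Preliminaries and Problem Formulation

This section fixes the model, the stacked matrices and the quantity to be bounded. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices.

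### 2.1. Fractional-Order Linear Time-Invariant System

For $\alpha\in(0,1)^n$, let $D(\alpha,j)$ be the diagonal matrix with entries $\Gamma(j-\alpha_i)/(\Gamma(-\alpha_i)\Gamma(j+1))$. The Grünwald–Letnikov difference is $\Delta^\alpha x_k=\sum_{j=0}^kD(\alpha,j)x_{k-j}$. A FOLTI system with states $x_k\in\mathbb R^n$ and inputs $u_k\in\mathbb R^m$ obeys $\Delta^\alpha x_{k+1}=Ax_k+Bu_k$. Since $D(\alpha,0)=I$, this is equivalent to

$$
x_{k+1}=\sum_{j=0}^kA_jx_{k-j}+Bu_k, \tag{1}
$$

where $A_0=A-D(\alpha,1)$ and $A_j=-D(\alpha,j+1)$ for $j\ge1$. Define

$$
G_0=I,\qquad G_k=\sum_{j=0}^{k-1}A_jG_{k-1-j}\quad(k\ge1). \tag{2}
$$

### 2.2. Linear Quadratic Regulator for FOLTI Systems

**Definition 2.1 (LQR for FOLTI systems).** Fix $x_0$, a horizon $T$, and symmetric matrices $Q,Q_f\succeq0$ and $R\succ0$. The problem is to minimize

$$
J_T(U)=\sum_{k=0}^{T-1}\left(x_k^\top Qx_k+u_k^\top Ru_k\right)+x_T^\top Q_fx_T
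$$

over the stacked input $U=(u_0;\dots;u_{T-1})$, subject to (1).

We use the following matrices, each with $T$ block rows:

- $L_G$ is block lower triangular, with $(i,j)$ block $G_{i-j}$ for $i\ge j$.
- $L_u$ is strictly block upper triangular, with $(i,j)$ block $A_{j-i-1}^\top$ for $i<j$.
- $P=I_T\otimes B$, $\ \bar R=I_T\otimes R$, $\ D_Q=\operatorname{diag}(Q,\dots,Q,Q_f)$, and $H_+=(G_1;\dots;G_T)$.

From these we form

$$
L_{QG}=D_QL_G,\qquad H_\lambda=D_QH_+,\qquad G_\lambda=L_u-L_{QG}P\bar R^{-1}P^\top,
$$

$$
z=L_G^\top H_\lambda x_0,\qquad S=L_G^\top L_{QG}\succeq0. \tag{3}
$$

Appendix B.7 matches this notation with that of Zhang et al. (2025a).

### 2.3. Problem Formulation

The parameters $A$ and $\alpha$ are known, and $B$ is unknown.

**(i) System Identification.** Fix $p$ pairs $(x_0^i,u_0^i)$. One noisy step from the $i$-th pair reveals $x_1^i-A_0x_0^i=Bu_0^i+w^i$. Let $\beta$ stack the rows of $B$, and let $\phi$ stack the matrices $I_n\otimes(u_0^i)^\top$. Running all $p$ experiments $N$ times gives

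$$
y_s=\phi\beta+w_s,\qquad s=1,\dots,N,
$$

with independent noise vectors $w_s\sim\mathcal N(0,K_w)$. The matrix $\phi$ is assumed to have full column rank. The least-squares estimate $\hat B$ has stacked rows

$$
\hat\beta=(\phi^\top\phi)^{-1}\phi^\top\frac1N\sum_{s=1}^Ny_s.
$$

**(ii) Optimal Control.** Let $J$ be the minimum in Definition 2.1, and let $\hat J$ be the minimum when $\hat B$ replaces $B$. The task is to bound $\mathbb E|\hat J-J|$.

## 3. Methodology

### 3.1. Mathematical Foundations

The first two statements put the LQR problem in stacked form. The formulas are known (Guermah et al., 2012; Zhang et al., 2025a), and Appendices B.2 and B.3 give short proofs.

**Lemma 3.1 (Stacked system solution).** *We have $(I-L_u^\top)L_G=I$, and the trajectory $X=(x_1;\dots;x_T)$ equals $H_+x_0+L_GPU$.*

**Theorem 3.2 (The two LQR solutions coincide).** *Let $M=\bar R+P^\top SP$. The matrices $M$ and $I-G_\lambda$ are invertible, and the unique optimal control is*

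$$
U=\underbrace{-M^{-1}P^\top z}_{\text{least squares}}=\underbrace{-\bar R^{-1}P^\top(I-G_\lambda)^{-1}H_\lambda x_0}_{\text{Lagrange multiplier}}.
$$

*The optimal cost is $J=c-g(P)$, where $c=J_T(0)$ does not depend on $B$ and*

$$
g(P)=z^\top P(\bar R+P^\top SP)^{-1}P^\top z. \tag{4}
$$

Thus $g(P)$ is the cost saved by the optimal control, and it carries all the dependence of $J$ on $B$.

### 3.2. Sample Complexity

The next lemma is the only perturbation estimate we need. Its proof is in Appendix B.4.

**Lemma 3.3 (Cost perturbation).** *Let $g$ be given by (4), for any vector $z$ and any symmetric $S\succeq0$ and $\bar R\succ0$. For matrices $P,\hat P$ of the same size, put $b=\|P\|$, $\delta=\|\hat P-P\|$ and $r=\|\bar R^{-1}\|$. Then*

$$
|g(\hat P)-g(P)|\le\|z\|^2\,r\,\max\{1,\,b^2r\|S\|\}\,(\delta^2+2b\delta).
$$

Taking expectations leads to the main theorem (Appendix B.5).

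**Theorem 3.4 (Sample complexity for FOLTI systems).** *In the setting of Section 2.3, let*

$$
K_B=\frac1N(\phi^\top\phi)^{-1}\phi^\top K_w\phi(\phi^\top\phi)^{-1},\qquad
\varepsilon=\operatorname{Tr}(K_B)+2\|B\|\sqrt{\operatorname{Tr}(K_B)}.
$$

*(a) Least-squares solution.*

$$
\mathbb E|\hat J-J|\le\|z\|^2\,\|R^{-1}\|\,\max\left\{1,\ \|B\|^2\|R^{-1}\|\|S\|\right\}\varepsilon.
$$

*(b) Lagrange multiplier solution. If $L_{QG}$ is invertible and $\ell=\|L_{QG}^{-1}\|\|L_{QG}\|$, then*

$$
\mathbb E|\hat J-J|\le\|z\|\,\|H_\lambda x_0\|\,\|R^{-1}\|\,\ell\,\max\left\{1,\ \|B\|^2\|R^{-1}\|\,\ell\,\|L_{QG}\|\right\}\varepsilon.
$$

Since $\max\{1,x\}\le1+x$ for $x\ge0$, this implies both parts of Theorem 3.3 of Zhang et al. (2025a), where $\ell$ is written $\|\mathbb L\|_2$. Their part (b) assumes $L_{QG}^{-1}(I-L_u)\succeq0$. We use only the existence of the inverse.

Their explicit rate for Gaussian inputs follows as before (Appendix B.6).

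**Corollary 3.5 (Gaussian inputs).** *Suppose that $K_w=\sigma_w^2I$, that $p>m+1$, and that the $u_0^i$ are i.i.d. $\mathcal N(0,I)$ and independent of the noise. With the expectation also taken over the inputs, Theorem 3.4 holds with $\operatorname{Tr}(K_B)$ replaced by*

$$
\mathbb E\operatorname{Tr}(K_B)=\frac{nm\sigma_w^2}{N(p-m-1)}.
$$

In particular, both bounds are $\mathcal O(1/\sqrt N)$.

## 4. Conclusion

Both sample complexity bounds for fractional-order LQR follow from one comparison of Rayleigh quotients. The multiplier bound needs no analysis of its own, because it is a weakening of the least-squares bound. The argument never uses the particular form of the matrices $A_j$, so it applies to every linear system with memory of the form (1).

**Limitation.** As in the original theorem, $A$ and $\alpha$ are known and the constants depend on the horizon. The result compares the optimal costs of two models. It does not address the cost of running the estimated controller on the true system.

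## Impact Statement

This work is theoretical. It makes an existing guarantee for learning-based control easier to check and supplies a valid proof of its second part.

## Appendix A. Related Work

The closest work is Zhang et al. (2025a), to which the problem, the two control formulas and the form of the bounds are due. Its identification step builds on Zhang et al. (2025b), and we keep that step unchanged. Chatterjee and Pequito (2021) and Zhang et al. (2026) study identification from a single trajectory. They bound parameter errors rather than LQR costs.

For integer-order systems, Dean et al. (2020) give end-to-end LQR guarantees, and Mania et al. (2019) use Riccati perturbation bounds. Newton et al. (2026) compare two LQR problems by evaluating the optimal controller of one on the other, which is close in spirit to our use of a common test vector. Their bound concerns the infinite horizon and sufficiently small perturbations.

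Comparing Rayleigh quotients is a classical way to prove Weyl-type inequalities for definite matrix pencils (Stewart, 1979; Nakatsukasa, 2010a,b). The same literature is the source of the idea of treating the changes in numerator and denominator together, in the form "numerator minus eigenvalue times denominator". Lemma 3.3 applies this idea to a pencil whose numerator has rank at most one. Appendix B.3 uses the standard push-through and Sylvester determinant identities. What is new here is the use of the Rayleigh quotient for this theorem and the reduction of part (b) to part (a).

## Appendix B. Theorems and Proofs

### B.1. System Identification

The error $\hat\beta-\beta=(\phi^\top\phi)^{-1}\phi^\top\frac1N\sum_sw_s$ has mean zero and covariance $K_B$. Put $\delta=\|\hat B-B\|$. The spectral norm is at most the Frobenius norm, so $\mathbb E\delta^2\le\mathbb E\|\hat\beta-\beta\|^2=\operatorname{Tr}(K_B)$. Together with $\mathbb E\delta\le\sqrt{\mathbb E\delta^2}$, this gives

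$$
\mathbb E\left[\delta^2+2\|B\|\delta\right]\le\varepsilon. \tag{5}
$$

### B.2. Proof of Lemma 3.1

*Proof.* For $i>j$, the $(i,j)$ block of $L_u^\top L_G$ is $\sum_{k=j}^{i-1}A_{i-k-1}G_{k-j}$, which equals $G_{i-j}$ by (2). All other blocks vanish. Hence $L_u^\top L_G=L_G-I$.

By (2), $H_+x_0$ is the trajectory with zero input. The difference $Y=X-H_+x_0$ therefore solves (1) from the zero initial state, that is, $Y=L_u^\top Y+PU$. Thus $Y=L_GPU$. $\square$

### B.3. Proof of Theorem 3.2

*Proof of the least-squares formula.* By Lemma 3.1 and (3),

$$
J_T(U)=x_0^\top Qx_0+X^\top D_QX+U^\top\bar RU=c+2z^\top PU+U^\top MU.
$$

Since $M\succeq\bar R\succ0$, the unique minimizer is $-M^{-1}P^\top z$ and the minimum is $c-g(P)$. $\square$

*Proof of the Lagrange multiplier formula.* Lemma 3.1 gives $L_G^\top(I-L_u)=I$, so

$$
W:=L_G^\top(I-G_\lambda)=I+SP\bar R^{-1}P^\top.
$$

We have $\det W=\det(I+\bar R^{-1}P^\top SP)=\det M/\det\bar R>0$, so $W$ and $I-G_\lambda$ are invertible. Moreover $P^\top W=M\bar R^{-1}P^\top$. Therefore

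$$
\bar R^{-1}P^\top(I-G_\lambda)^{-1}H_\lambda x_0=\bar R^{-1}P^\top W^{-1}z=M^{-1}P^\top z.\qquad\square
$$

### B.4. Proof of Lemma 3.3

*Proof.* Cauchy–Schwarz in the inner product defined by $\bar R+P^\top SP$, together with its equality case, gives

$$
g(P)=\max_{\|v\|=1}\frac{(z^\top Pv)^2}{v^\top\bar Rv+(Pv)^\top S(Pv)}. \tag{6}
$$

The same formula holds for $\hat P$. Since $v^\top\bar Rv\ge1/r$ for unit vectors, we have $0\le g(P)\le rb^2\|z\|^2$.

Label $P,\hat P$ as $P_1,P_2$ so that $g_1:=g(P_1)\le g_2:=g(P_2)$. Let $v$ attain the maximum in (6) for $P_2$, and put

$$
C=zz^\top-g_1S.
$$

At $v$, the quotient for $P_1$ is at most $g_1$, and the quotient for $P_2$ equals $g_2$. Clearing denominators yields

$$
(P_1v)^\top C(P_1v)\le g_1\,v^\top\bar Rv,\qquad (P_2v)^\top C(P_2v)\ge g_2\,v^\top\bar Rv,
$$

where the second inequality drops the nonnegative term $(g_2-g_1)(P_2v)^\top S(P_2v)$. Subtracting, and using the symmetry of $C$,

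$$
\frac{g_2-g_1}{r}\le\big((P_2-P_1)v\big)^\top C\,\big((P_2+P_1)v\big)\le\|C\|\,\delta\,(\delta+2b).
$$

Finally, $-g_1S\preceq C\preceq zz^\top$ and $g_1\le g(P)\le rb^2\|z\|^2$. Hence $\|C\|\le\|z\|^2\max\{1,b^2r\|S\|\}$. $\square$

### B.5. Proof of Theorem 3.4

*Proof of (a).* Let $\hat P=I_T\otimes\hat B$. The quantities $c$, $z$ and $S$ do not involve $B$, so Theorem 3.2 gives $|\hat J-J|=|g(\hat P)-g(P)|$. Apply Lemma 3.3, in which $b=\|B\|$, $\delta=\|\hat B-B\|$ and $r=\|R^{-1}\|$. Then take expectations and use (5). $\square$

*Proof of (b).* By Theorem 3.2, the multiplier formula produces the same $J$ and $\hat J$. It therefore suffices to compare the constants in (a) and (b).

The matrix $L_{QG}^{-1}=(I-L_u^\top)D_Q^{-1}$ has the same diagonal blocks as the block diagonal matrix $D_Q^{-1}$. Hence $\|D_Q^{-1}\|\le\|L_{QG}^{-1}\|$, and so $\|L_G\|=\|D_Q^{-1}L_{QG}\|\le\ell$. Now (3) gives

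$$
\|z\|\le\ell\,\|H_\lambda x_0\|,\qquad\|S\|\le\ell\,\|L_{QG}\|. \tag{7}
$$

Using (7) in (a), for one factor $\|z\|$ and for $\|S\|$, gives (b). $\square$

### B.6. Proof of Corollary 3.5

*Proof.* This computation follows Zhang et al. (2025a). We have $\phi^\top\phi=I_n\otimes V$, where $V=\sum_iu_0^i(u_0^i)^\top$. Thus $\operatorname{Tr}(K_B)=n\sigma_w^2\operatorname{Tr}(V^{-1})/N$.

The matrix $V$ is an $m\times m$ Wishart matrix with identity scale and $p>m+1$ degrees of freedom. Such a matrix is almost surely invertible and satisfies $\mathbb EV^{-1}=I/(p-m-1)$ (Anderson, 2003). This gives the stated mean. Apply Theorem 3.4 conditionally on the inputs, then average using the concavity of the square root. $\square$

### B.7. Relation to the Original Statement

The proofs above do not depend on the following remarks.

**Notation.** Zhang et al. (2025a) include $x_0$ in the stacked state. Their matrices are $H=(I;H_+)$, $\bar Q=\operatorname{diag}(Q,D_Q)$ and $G=G_dP$, with $G_d=(0;L_G)$. Their $z=G_d^\top\bar Q^\top Hx_0$ and $S=G_d^\top\bar QG_d$ thus agree with (3). Their symbol $R^{-1}B^\top\otimes$ stands for multiplication by $\bar R^{-1}P^\top$, as their proof makes explicit. Their bounds contain $R^{-1}$, so $R\succ0$ is implicit. Their Lemma 3.1 prints $A_0=A-\operatorname{diag}(\alpha)$, while the dynamics and their appendix give $A_0=A+\operatorname{diag}(\alpha)$, as used here.

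**The original proof of (b).** Lemma 3.1 shows that $\|(I-L_u)^{-1}\|=\|L_G\|$. For $T\ge2$, the first block column of $L_G$ contains $I$ and $A_0$, so $\|L_G\|\ge\sqrt{1+\|A_0\|^2}$. The step $\|(I-L_u)^{-1}\|=1$ therefore fails whenever $T\ge2$ and $A_0\ne0$, although the stated bound is true. Lemma 3.1 also gives $L_{QG}^{-1}(I-L_u)=S^{-1}\succ0$ whenever $L_{QG}$ is invertible, so the semidefiniteness hypothesis is automatic.

**The terminal weight.** The original multiplier matrices are printed with $Q$ in the last block of $D_Q$. They equal ours when $Q_f=Q$, and in general that block must be $Q_f$ for the formula to give the optimal control. Bound (b) also holds if the printed matrices, marked here by primes, are kept when $Q_f\ne Q$.

Indeed, by Theorem 3.2, the expression estimated in the original proof of (b) is then $c-z^\top F(P)z'$, where $F(P)=P(\bar R+P^\top S'P)^{-1}P^\top$. Lemma 3.3 holds for every vector and $F(\hat P)-F(P)$ is symmetric, so

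$$
\|F(\hat P)-F(P)\|\le r\max\{1,b^2r\|S'\|\}(\delta^2+2b\delta).
$$

Applying (7) to $z'$ and $S'$, and then (5), gives (b) with the printed matrices.
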